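\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Nn}{\mathcal N}
\newcommand{\vc}{d_{\mathrm{vc}}}
\newcommand{\Rmax}{R^{\max}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\step}[2]{\medskip\noindent\underline{Step #1:} #2\ }

\title{A Short Proof of the Regret Bound for\\ Stateful Offline Policy Learning}
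\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of doubly robust backward induction in Markov decision
processes driven by exogenous contextual arrivals. For $N$ logged trajectories
of horizon $T$, Kallus and Zhou (2021) bound this regret by an explicit term of
order $\widetilde O(T^{3/2}N^{-1/2})$ plus a remainder $o_p((NT)^{-1/2})$. We
give a short proof of their theorem by showing more: the entire regret is as
small as the remainder. As in the single-stage analysis of Luedtke and Chambaz,
the reason is that the learned policy lies close to a nearly optimal one, and
the estimation errors of the two almost cancel. The proof uses one maximal
inequality, which we prove, and needs no oracle estimator. The same inequality
gives the bound, with its stated constant, when the horizon grows with the
sample. An example shows that this growth has to be limited.
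\end{abstract}

\section{Introduction}

Offline policy learning uses logged decisions to choose better ones. The task is
hard in a general Markov decision process (MDP), but many operational systems
have only one unknown component, namely how an arriving individual responds to
an action. Consider a seller with limited stock who quotes a price to each
customer. The effect of a sale on the stock is known, and the chance of a sale
depends on the customer and the price. Every logged interaction is therefore
informative about every stock level.

Kallus and Zhou \cite{kz} call such problems \emph{stateful}. They estimate
response probabilities by a single-timestep doubly robust formula and then run
backward induction. Their main result \cite[Theorem 1]{kz} bounds the regret of
the resulting policy. Its proof first treats an oracle that knows the nuisance
functions, using a decomposition of value in the estimated MDP and a tail
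inequality for empirical processes. It then compares the actual procedure with
the oracle, using three remainder terms and a second maximal inequality.

Our contribution is a three-step proof that works directly with the estimated
scores. First, at any one timestep the cross-fitted scores are conditionally
iid, bounded and nearly unbiased. Estimation errors are thus of order
$N^{-1/2}$, and nearby decision rules have nearly equal errors. Second, backward
induction preserves the order $N^{-1/2}$. Third, the selected rule is close to a
nearly optimal rule, and only the difference of their errors costs anything. The
regret is therefore of smaller order than $N^{-1/2}$, and no constants need to
be tracked.

\section{Problem setup: Stateful policy learning}\label{sec-setup}

We use the model of \cite{kz}. It has a discrete state space $\Ss$, a context
space $\Xx$, and finite sets $\Aa$ of actions and $\Yy$ of responses. Time runs
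over $t=0,\dots,T$, where $T\ge1$, from an initial state $s_0$.

\begin{assumption}[Exogenous contexts]\label{asn-context}
Each context $X_t$ has law $P$ and is independent of everything that precedes
it, including $S_t$.
\end{assumption}

\begin{assumption}[Responses and transitions]
Given the history through the action $A_t$, the response $Y_t$ has law
$\mu(\cdot\mid A_t,X_t)$. The next state is $S_{t+1}=s'(S_t,Y_t)$ and the reward
is $R(S_t,A_t,S_{t+1})$. The functions $s'$ and $R$ are known, and
$|R|\le\Rmax$.
\end{assumption}

\begin{assumption}[Logged data]
We observe $N$ iid trajectories $(S^i_t,X^i_t,A^i_t,Y^i_t)_{t=0}^T$ generated by
a behavior policy $\pi^b_t(a\mid s,x)$.
\end{assumption}

We write $n=NT$ and $Pf=\E f(X)$, and $C$ denotes an absolute constant that may
change from line to line. At time $t$, the letter $s$ ranges over the at most
$|\Yy|^t$ states to which some sequence of responses leads from $s_0$.

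\paragraph{Policy classes.}
A \emph{rule} is a map $x\mapsto\pi(\cdot\mid x)$ from contexts to distributions
on $\Aa$. A \emph{policy} chooses a rule $\pi_{t,s}\in\Pi_t(s)$ separately for
each $t$ and $s$. For a class $\Ff$ of functions $\Xx\to[-1,1]$, let
$\Nn(u,\Ff)$ be the supremum, over probability measures $Q$, of the least size
of a $u$-net of $\Ff$ in $L_2(Q)$. The entropy integral is
\[
J(r,\Ff)=\int_0^r\sqrt{\log(2\Nn(u,\Ff))}\,du .
\]

\begin{assumption}[Finite entropy integral]\label{asn-entropy}
For all $t,s,a$, the class $\Ff=\{\pi(a\mid\cdot):\pi\in\Pi_t(s)\}$ satisfies
$J(1,\Ff)<\infty$.
\end{assumption}

This is the standing complexity assumption of \cite{kz}, where the bound is
stated for binary actions and VC dimension $\vc\ge1$. For such classes
$\Nn(u,\Ff)\le(C/u)^{C\vc}$ on $(0,1)$ \cite[Theorem 2.6.7]{vw}, so
$J(1,\Ff)\le C\sqrt{\vc}$. As usual, suprema over these classes are taken to be
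measurable.

\section{Related work}

\paragraph{Second-order regret in single-timestep policy learning.}
The closest argument is that of Luedtke and Chambaz \cite{lc}, which is related
to the localization of Koltchinskii \cite{kolt}. They show that, at a fixed
distribution, empirical value maximization over a Donsker class has regret
$o_p(n^{-1/2})$ with no margin condition. We take from them the idea of
comparing the learned rule with a nearby optimal one. The same idea appears for
adaptive experiments in \cite{wbs}. We do not invoke these results. Our
criterion contains an estimated continuation value, whose error is itself of
order $n^{-1/2}$, and we show that this error also cancels. A finite partition
of the class replaces the $L_2$ closure and the Donsker property used in
\cite{lc}.

\paragraph{Doubly robust and sequential policy learning.}
The score and its product-form bias are classical \cite{dudik,dml}. Comparison
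with an oracle is the usual route to regret bounds for cross-fitted scores
\cite{aw,zaw}, and it is the route taken in \cite{kz}. Sakaguchi \cite{saka}
obtains root-$n$ regret for doubly robust backward induction in dynamic
treatment regimes. Pla et al.\ \cite{pla} give minimax bounds for MDPs with
exogenous contexts when sampling oracles are available. These two papers analyze
different procedures, and we know of no other proof of \cite[Theorem 1]{kz}. Our
two Bellman recursions are the familiar simulation and performance difference
arguments \cite{ks,kl}. For growing horizons we fix the contexts and treat the
residuals as a martingale, in the spirit of \cite{zhan}.

\section{Estimation and learning in the marginal MDP}\label{sec-marginal}

\textbf{Marginal values.}
A rule $\pi$ affects the system only through the probability vector $p(\pi)$ on
$\Aa\times\Yy$ below. A continuation value $v$ gives a payoff vector $q_s[v]$ on
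the same set:
\[
p(\pi)_{a,y}=\E[\pi(a\mid X)\mu(y\mid a,X)],\qquad
q_s[v]_{a,y}=R(s,a,s'(s,y))+v(s'(s,y)).
\]
The value of a policy and the best value in the class, both averaged over the
current context, vanish at time $T+1$ and satisfy
\begin{equation}\label{eq-bellman}
V^\pi_t(s)=\ip{p(\pi_{t,s})}{q_s[V^\pi_{t+1}]},\qquad
V_t(s)=\sup_{\pi\in\Pi_t(s)}\ip{p(\pi)}{q_s[V_{t+1}]}.
\end{equation}
These values and payoffs are at most $B=(T+1)\Rmax$ in absolute value. Summing
over $y$ gives
\begin{equation}\label{eq-lip}
\|p(\pi)-p(\pi')\|_1\le
\rho(\pi,\pi'):=\sum_a\E|\pi(a\mid X)-\pi'(a\mid X)|\le2 .
\end{equation}

\noindent\textbf{Doubly robust estimation.}
Let $e_t(a\mid x)=\pr(A_t=a\mid X_t=x)$. Split the trajectories into two folds
whose sizes differ by at most one. The fits $\hat\mu_t,\hat e_t$ used on a
trajectory are computed from the other fold. This includes the scheme of
\cite{kz}, which also splits timesteps by parity. Set
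\begin{align*}
\Gamma^i_t(y\mid a)&=\hat\mu_t(y\mid a,X^i_t)
+\frac{\I[A^i_t=a]}{\hat e_t(a\mid X^i_t)}
\bigl(\I[Y^i_t=y]-\hat\mu_t(y\mid a,X^i_t)\bigr),\\
\hat p(\pi)_{a,y}&=\frac1n\sum_{i=1}^N\sum_{t=1}^T
\pi(a\mid X^i_t)\,\Gamma^i_t(y\mid a).
\end{align*}
This is the estimator of \cite{kz}. We keep the index $a$ because the reward
depends on it.

\begin{assumption}[Overlap and nuisance rates]\label{asn-rates}
We have $\nu^{-1}\le e_t\le1-\nu^{-1}$. For some $r_1,r_2\in(0,1)$ with
$r_1+r_2\ge1$, the fits from each fold satisfy
\[
\max_{t,a,y}P(\hat\mu_t-\mu)^2=o_p(n^{-r_1}),\qquad
\max_{t,a}P(\hat e_t-e_t)^2=o_p(n^{-r_2}).
\]
With probability tending to one, $|\hat\mu_t|\le2$ and $\hat e_t\ge1/(2\nu)$ for
all $t$.
\end{assumption}

The last sentence is all that we use of the uniform consistency asked for in
\cite{kz}, and clipping the fits also ensures it. The mean-square rates alone
would let $\hat e_t$ vanish at sample points.

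\medskip\noindent\textbf{Policy learning.}
Algorithm~\ref{alg} is the backward recursion of \cite{kz}, and as there its
maxima are assumed to be attained. Its regret is
$\Reg=V_0(s_0)-V_0^{\hat\pi}(s_0)$.

\begin{algorithm}[ht]
\caption{Backward induction with doubly robust estimates \cite{kz}}\label{alg}
\begin{algorithmic}[1]
\State $\hat V_{T+1}\gets0$
\For{$t=T,\dots,0$ and each state $s$}
\State Choose $\hat\pi_{t,s}\in\arg\max_{\pi\in\Pi_t(s)}
\ip{\hat p(\pi)}{q_s[\hat V_{t+1}]}$, and let $\hat V_t(s)$ be the maximum
\EndFor
\State \Return $\hat\pi=(\hat\pi_{t,s})$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec-analysis}

\textbf{Sample complexity.}
We first fix the decision problem and let the number of trajectories tend to
infinity.

\begin{theorem}[Regret bound and rate double-robustness]\label{thm-main}
Under Assumptions~\ref{asn-context}--\ref{asn-rates},
\[
\Reg=o_p((NT)^{-1/2}).
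\]
In particular, for binary actions and classes of VC dimension $\vc$, there is a
random variable $\kappa=o_p((NT)^{-1/2})$ such that, for every $\delta\in(0,1)$,
with probability at least $1-\delta$,
\begin{equation}\label{eq-kz}
\Reg\le\frac{5\nu\Rmax\,(T^{1/2}+\tfrac12T^{3/2})
\sqrt{\vc\log(5T|\Yy|/\delta)}}{\sqrt N}+\kappa .
\end{equation}
\end{theorem}

The second assertion is \cite[Theorem 1]{kz}. It follows from the first with
$\kappa=\Reg$, and then holds surely. One may also keep the choice of $\kappa$
made in \cite{kz}, which is the value of the policy learned with the true
nuisances minus the value of $\hat\pi$. The first assertion applies to both
policies, so this $\kappa$ is $o_p((NT)^{-1/2})$ too, and \eqref{eq-kz} holds
for it with probability tending to one.

The proof uses only the product of the two nuisance rates. It requires no margin
condition, and the optimal policy need not be unique. It also dispenses with two
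steps of the original argument that need care. The $NT$ observations are not
treated as independent, which they need not be when the behavior policy depends
on the state. Nor is $\hat p(\pi)$ treated as a probability vector, since it can
have negative entries.

\medskip\noindent\textbf{Dependence on the horizon.}
The statement in \cite{kz} does not say whether $T$ may grow with $N$. We cover
that reading as well, by a finite-sample bound that shows where $T^{3/2}$ comes
from. Here all states at a given time draw their rules from one VC class, as
they do in the proof in \cite{kz}. For numbers $\alpha,\beta\ge0$, consider the
condition that, for all $t,a,y$ and both folds,
\begin{equation}\label{eq-good}
|\hat\mu_t|\le2,\qquad \hat e_t\ge\frac1{2\nu},\qquad
P(\hat\mu_t-\mu)^2\le\alpha^2,\qquad P(\hat e_t-e_t)^2\le\beta^2 .
\end{equation}

\begin{theorem}[Growing horizons]\label{thm-horizon}
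In the model of Section~\ref{sec-setup}, let actions be binary and let each
$\Pi_t=\bigcup_s\Pi_t(s)$ have VC dimension at most $\vc$.
\begin{enumerate}
\item[(i)] Suppose $N\ge2$, $\nu\ge2$, and \eqref{eq-good} holds surely. There
is a random variable $\kappa'\ge0$ with
$\E\kappa'\le C\nu\Rmax|\Yy|\,T^2\alpha\,(\sqrt{\vc/N}+\beta)$ such that, for
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg\le C\nu\Rmax|\Yy|\,T^{3/2}\sqrt{\vc\log(2/\delta)/N}+\kappa'.
\]
\item[(ii)] Let $T\to\infty$ with $T=O(n^{r_1})$, keeping $\nu,\Rmax,|\Yy|,\vc$
fixed. Under Assumption~\ref{asn-rates}, \eqref{eq-kz} holds with a $\kappa$
that equals zero with probability tending to one.
\end{enumerate}
\end{theorem}

If $r_1\ge1/2$, the growth condition loses nothing. It holds whenever $T\le N$,
and for $T>N$ the leading term of \eqref{eq-kz} exceeds the trivial bound $2B$.
In general some condition is needed.

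\begin{proposition}[Growth cannot be arbitrary]\label{prop-example}
There is a model satisfying Assumptions~\ref{asn-context}--\ref{asn-rates}, with
$T=\lceil N^{3/4}\rceil$, $r_1=1/8$ and a single class of two rules, in which
\eqref{eq-kz} fails at $\delta=1/10$ for large $N$, for every choice of
$\kappa=o_p(1)$.
\end{proposition}

\begin{remark}[Uniformity]
The $o_p$ statement in Theorem~\ref{thm-main} concerns a fixed distribution. It
does not conflict with minimax lower bounds of order $N^{-1/2}$ \cite{kt}.
Theorem~\ref{thm-horizon}(i) is uniform over distributions, at the price of an
unspecified constant and a factor $|\Yy|$. We do not claim the constant $5$ for
such a uniform bound.
\end{remark}

\section{Conclusion}

The regret bound for stateful policy learning follows from one maximal
inequality and a comparison between nearby rules. For a fixed problem, the
leading term of the bound can be deleted. For growing horizons, the bound holds
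as long as the outcome model is learned fast enough. The best constant and the
best dependence on $|\Yy|$ in a bound that is uniform over distributions remain
to be found.

\begin{thebibliography}{99}\small
\bibitem{aw} S. Athey and S. Wager. Policy learning with observational data.
\emph{Econometrica} 89, 2021.
\bibitem{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen,
W. Newey and J. Robins. Double/debiased machine learning for treatment and
structural parameters. \emph{Econometrics Journal} 21, 2018.
\bibitem{dudik} M. Dud\'ik, D. Erhan, J. Langford and L. Li. Doubly robust policy
evaluation and optimization. \emph{Statistical Science} 29, 2014.
\bibitem{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and
continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 1967.
\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate
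reinforcement learning. \emph{ICML}, 2002.
\bibitem{kz} N. Kallus and A. Zhou. Stateful offline contextual policy evaluation
and learning. arXiv:2110.10081, 2021.
\bibitem{ks} M. Kearns and S. Singh. Near-optimal reinforcement learning in
polynomial time. \emph{Machine Learning} 49, 2002.
\bibitem{kt} T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare
maximization methods for treatment choice. \emph{Econometrica} 86, 2018.
\bibitem{kolt} V. Koltchinskii. Local Rademacher complexities and oracle
inequalities in risk minimization. \emph{Annals of Statistics} 34, 2006.
\bibitem{lc} A. Luedtke and A. Chambaz. Faster rates for policy learning.
arXiv:1704.06431, 2017.
\bibitem{pla} C. Pla, H. Richard, M. Abeille and V. Perchet. Minimax PAC bounds
for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
\bibitem{saka} S. Sakaguchi. Policy learning for optimal dynamic treatment
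regimes with observational data. arXiv:2404.00221, 2024.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{wbs} J. Whitehouse, E. Brunskill and V. Syrgkanis. Inference on the
value of policy improvement in adaptive experiments. arXiv:2610.15789, 2026.
\bibitem{zhan} R. Zhan, Z. Ren, S. Athey and Z. Zhou. Policy learning with
adaptively collected data. arXiv:2105.02344, 2021.
\bibitem{zaw} Z. Zhou, S. Athey and S. Wager. Offline multi-action policy
learning: Generalization and optimization. arXiv:1810.04778, 2018.
\end{thebibliography}

\clearpage
\appendix
\paragraph{Outline of appendix.}
Appendix~\ref{apx-main} contains the whole proof of Theorem~\ref{thm-main}.
Appendix~\ref{apx-horizon} proves the supplementary results on growing horizons.

\section{Proof of Theorem~\ref{thm-main}}\label{apx-main}

\subsection{Concentration preliminaries}

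We use two elementary facts. Hoeffding's lemma says that
$\E\exp(v\xi)\le\exp(v^2b^2/2)$ if $\E\xi=0$ and $|\xi|\le b$. Symmetrization
\cite[Lemma 2.3.1]{vw} says that, for iid $O_j$, independent random signs
$\sigma_j$, a class of bounded functions $h$, and $\ell\ge1$,
\[
\Bigl\|\sup_h\Bigl|\sum_j\bigl(h(O_j)-\E h(O_j)\bigr)\Bigr|\Bigr\|_{L_\ell}
\le2\Bigl\|\sup_h\Bigl|\sum_j\sigma_jh(O_j)\Bigr|\Bigr\|_{L_\ell}.
\]
The next lemma is Dudley's chaining bound \cite{dudley}.
Theorem~\ref{thm-main} needs only $\ell=1$ and equal weights.

\begin{lemma}[Maximal inequality]\label{lem-chain}
Fix $x_1,\dots,x_m\in\Xx$ and a nonzero $w\in\mathbb R^m$, and let
$Q=\sum_jw_j^2\delta_{x_j}/\|w\|_2^2$. Suppose that
$\E\exp(\sum_jv_j\xi_j)\le\exp(\frac12\sum_jw_j^2v_j^2)$ for all
$v\in\mathbb R^m$. Then, for $0\le r\le1$ and $\ell\ge1$,
\[
\Bigl\|\sup_{f\in\Ff,\ Qf^2\le r^2}\Bigl|\sum_jf(x_j)\xi_j\Bigr|\Bigr\|_{L_\ell}
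\le C\sqrt\ell\,\|w\|_2\,J(r,\Ff).
\]
\end{lemma}

\begin{proof}
Since $\xi_j=0$ almost surely when $w_j=0$, we may assume that all $w_j\ne0$,
and then that $r>0$. Put $u_k=r2^{-k}$ and $f_0=0$. For $k\ge1$, let $f_k$ be
the point nearest to $f$ in a fixed smallest $u_k$-net in $L_2(Q)$. Then
$f=\sum_{k\ge1}(f_k-f_{k-1})$ at every $x_j$. As $f$ varies, the difference
$h=f_k-f_{k-1}$ takes at most $\Nn(u_k,\Ff)^2$ values, each of norm at most
$3u_k$. By Chernoff's bound and a union bound,
\[
\pr\Bigl(\max_h\Bigl|\sum_jh(x_j)\xi_j\Bigr|>3u_k\|w\|_2\,z\Bigr)
\le2\Nn(u_k,\Ff)^2\exp(-z^2/2).
\]
Integrating the tail, this maximum has $L_\ell$ norm at most
$Cu_k\|w\|_2\sqrt{\ell\log(2\Nn(u_k,\Ff))}$. Sum over $k$ and compare the sum
with the integral $J(r,\Ff)$.
\end{proof}

Now let $(X_j,W_j)_{j\le m}$ be iid with $|W_j|\le b$, and write $P_m$ for the
sample mean. Symmetrize, condition on the sample, and take $\xi_j=\sigma_jW_j$
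and $w_j=b$. For any $\mathcal G\subseteq\Ff$ this gives
\begin{equation}\label{eq-iid}
\E\sup_{f\in\mathcal G}\bigl|P_m(fW)-\E[f(X)W]\bigr|
\le\frac{Cb}{\sqrt m}\,\E J(\hat r,\Ff),
\qquad \hat r^2=\sup_{f\in\mathcal G}P_mf^2\le1 .
\end{equation}

\subsection{Sample complexity analysis}\label{apx-analysis}

By Assumption~\ref{asn-rates}, there are deterministic $\alpha=o(n^{-r_1/2})$
and $\beta=o(n^{-r_2/2})$ for which \eqref{eq-good} holds with probability
tending to one. Whenever the fits computed from a fold violate \eqref{eq-good},
replace them by the true nuisances. They still depend only on that fold, and the
output changes with vanishing probability. We may therefore assume that
\eqref{eq-good} holds surely. Then $|\Gamma^i_t|\le2+6\nu$, and conditionally on
the fold not containing $i$,
\[
\E[\Gamma^i_t\mid X^i_t]-\mu=(\hat\mu_t-\mu)(1-e_t/\hat e_t),
\]
where we suppress the arguments $a$, $y$ and $X^i_t$. Under the same
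conditioning, Cauchy--Schwarz gives, for $|f|\le1$,\footnote{The identity is
affine in $e_t$. If one pair of fits serves several timesteps, we can average
over those timesteps first. The proofs therefore also apply when
Assumption~\ref{asn-rates} is imposed on the pooled propensity.}
\begin{equation}\label{eq-bias}
\bigl|\E[f(X^i_t)\Gamma^i_t]-P(f\mu)\bigr|\le2\nu\alpha\beta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Write $Z(\pi)=\hat p(\pi)-p(\pi)$.

\step{1}{Nearby rules have nearly equal errors.}
Let $\Ff$ consist of the functions $\pi(a\mid\cdot)$ from the finitely many
classes $\Pi_t(s)$, their pairwise differences, and the absolute values of those
differences. Its entropy integral is finite: covering numbers add under unions,
differences of points of a $u/2$-net form a $u$-net, and the absolute value is a
contraction. Define
\[
\omega(r)=\sum_{a,y}\ \sup_{f\in\Ff,\ P|f|\le r}\
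\Bigl|\frac1n\sum_{i,t}f(X^i_t)\Gamma^i_t(y\mid a)
-\E[f(X)\mu(y\mid a,X)]\Bigr| .
\]
Then $\|Z(\pi)\|_1\le\omega(1)=\omega(2)$, and $\|Z(\pi)-Z(\pi')\|_1\le\omega(r)$
whenever $\rho(\pi,\pi')\le r$. We claim that, for a constant $K$ that does not
depend on $r\in(0,1]$,
\begin{equation}\label{eq-modulus}
\limsup_{N\to\infty}\sqrt n\,\E\,\omega(r)\le K\,J(\sqrt r,\Ff).
\end{equation}
Fix $a,y,t$ and a fold of size $m\sim N/2$, and condition on the other fold. The
$m$ pairs $(X^i_t,\Gamma^i_t)$ come from different trajectories, so they are
iid. Their bias \eqref{eq-bias} is $o(n^{-1/2})$. Their fluctuation is bounded
by \eqref{eq-iid} with $\mathcal G=\{f\in\Ff:P|f|\le r\}$. Since $f^2\le|f|$ and
$|f|\in\Ff$,
\[
\hat r^2\le r+\sup_{f\in\Ff}|P_mf-Pf|=r+o_p(1),
\]
by \eqref{eq-iid} with $W=1$. As $J(\cdot,\Ff)$ is increasing and continuous on
$[0,1]$, we get $\limsup\E J(\hat r,\Ff)\le J(\sqrt r,\Ff)$. Averaging over $t$
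and the folds and summing over $a,y$ proves \eqref{eq-modulus}.

\step{2}{Estimated values are root-$n$ accurate.}
Let $\epsilon_t=\max_s\sup_{\pi\in\Pi_t(s)}\|Z(\pi)\|_1$. For
$\pi\in\Pi_t(s)$ we have $\|\hat p(\pi)\|_1\le1+\epsilon_t$. So for any vectors
$q,\hat q$ with $\|q\|_\infty\le B$,
\begin{equation}\label{eq-onestep}
|\ip{\hat p(\pi)}{\hat q}-\ip{p(\pi)}{q}|
\le(1+\epsilon_t)\|\hat q-q\|_\infty+\epsilon_tB .
\end{equation}
Taking suprema over $\pi$ gives
$B+\|\hat V_t-V_t\|_\infty\le(1+\epsilon_t)(B+\|\hat V_{t+1}-V_{t+1}\|_\infty)$.
Hence
\begin{equation}\label{eq-delta}
\max_t\|\hat V_t-V_t\|_\infty\le
\Delta:=B\Bigl(\exp\Bigl(\sum_{t=0}^T\epsilon_t\Bigr)-1\Bigr).
\end{equation}
Since $\epsilon_t\le\omega(1)$, Step 1 shows that $\Delta=O_p(n^{-1/2})$.

\step{3}{Comparison with a nearby good rule.}
Fix $t,s$, and write $q=q_s[V_{t+1}]$ and $\hat q=q_s[\hat V_{t+1}]$. The gap
\[
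g_{t,s}(\pi)=V_t(s)-\ip{p(\pi)}{q}
\]
is deterministic and has infimum zero over $\Pi_t(s)$. Take any $\pi\in\Pi_t(s)$
with $\rho(\pi,\hat\pi_{t,s})\le r$. The algorithm ensures that
$\ip{\hat p(\hat\pi_{t,s})-\hat p(\pi)}{\hat q}\ge0$. Adding this quantity and
using \eqref{eq-lip} and \eqref{eq-delta},
\begin{align}
g_{t,s}(\hat\pi_{t,s})-g_{t,s}(\pi)
&=\ip{p(\pi)-p(\hat\pi_{t,s})}{q}\nonumber\\
&\le\ip{p(\pi)-p(\hat\pi_{t,s})}{q-\hat q}
+\ip{Z(\hat\pi_{t,s})-Z(\pi)}{\hat q}\nonumber\\
&\le r\Delta+(B+\Delta)\,\omega(r).\label{eq-basic}
\end{align}
With $r=2$ every $\pi$ is allowed, so $g_{t,s}(\hat\pi_{t,s})\to0$ in
probability.

Now fix $r\in(0,1]$. By Assumption~\ref{asn-entropy}, we can partition
$\Pi_t(s)$ into finitely many cells of $\rho$-diameter at most $r$. Call a cell
\emph{good} if the infimum of $g_{t,s}$ over it is zero. On the finitely many
other cells, $g_{t,s}$ exceeds a positive constant that does not depend on $N$.
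So $\hat\pi_{t,s}$ lies in a good cell with probability tending to one. On that
event, letting $\pi$ range over the cell in \eqref{eq-basic} gives
\[
\sqrt n\,g_{t,s}(\hat\pi_{t,s})\le r\sqrt n\,\Delta+(B+\Delta)\sqrt n\,\omega(r).
\]
Let $N\to\infty$ and then $r\to0$. The first term vanishes in probability by
Step 2, and the second by \eqref{eq-modulus} and Markov's inequality. Thus
$g_{t,s}(\hat\pi_{t,s})=o_p(n^{-1/2})$.

Finally, $p(\hat\pi_{t,s})$ is a probability vector, so \eqref{eq-bellman} gives
\[
0\le V_t(s)-V^{\hat\pi}_t(s)
\le g_{t,s}(\hat\pi_{t,s})+\|V_{t+1}-V^{\hat\pi}_{t+1}\|_\infty .
\]
There are finitely many pairs $(t,s)$, and therefore
$\Reg\le\sum_t\max_sg_{t,s}(\hat\pi_{t,s})=o_p(n^{-1/2})$. Taking $\kappa=\Reg$
gives \eqref{eq-kz}.
\end{proof}

\section{Proofs for growing horizons}\label{apx-horizon}

\begin{proof}[Proof of Theorem~\ref{thm-horizon}]
The bounds \eqref{eq-bias}, \eqref{eq-onestep} and \eqref{eq-delta} hold for all
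$N$ and $T$.

\step{1}{Reduction to the errors $\epsilon_t$.}
Applying \eqref{eq-onestep} at $\pi=\hat\pi_{t,s}$ with
$q=q_s[V^{\hat\pi}_{t+1}]$ shows that \eqref{eq-delta} also holds with
$V^{\hat\pi}$ in place of $V$. So $\Reg\le\min\{2\Delta,2B\}$. Since
$\exp(x)-1\le2x$ on $[0,1]$,
\begin{equation}\label{eq-global}
\Reg\le4B\sum_{\tau=0}^T\epsilon_\tau .
\end{equation}

\step{2}{Pooling over time.}
Fix $\tau,a,y$ and let $\Ff=\{\pi(a\mid\cdot):\pi\in\Pi_\tau\}$, so that
$J(1,\Ff)\le C\sqrt{\vc}$. Write $\Gamma=\mu+M+D$, where
\[
M=\frac{\I[A=a]}{\hat e}\,(\I[Y=y]-\mu),\qquad
D=(\hat\mu-\mu)\Bigl(1-\frac{\I[A=a]}{\hat e}\Bigr).
\]
We bound the contribution of each part to
$\sup_{f\in\Ff}|\sum_{i,t}(f(X^i_t)\Gamma^i_t-P(f\mu))|$. We sum over one fold,
condition on the other, and use Lemma~\ref{lem-chain} with $r=1$.
\begin{itemize}
\item The terms $f\mu-P(f\mu)$ involve only the contexts, which are iid. By
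symmetrization, they contribute at most $C\sqrt{\ell\vc n}$ in $L_\ell$.
\item For $fM$, condition also on all contexts. Later contexts are independent
of the history through $Y^i_t$. Hence the $M^i_t$, listed trajectory by
trajectory, are still martingale differences, and they are bounded by $2\nu$. By
Hoeffding's lemma applied successively, Lemma~\ref{lem-chain} holds with all
weights $2\nu$. The contribution is at most $C\nu\sqrt{\ell\vc n}$ in $L_\ell$.
\item The means of the terms $fD$ total at most $2\nu\alpha\beta n$ in absolute
value, by \eqref{eq-bias}. For the centered sum, symmetrize with one sign
$\sigma_i$ per trajectory and condition on the data. Since
$(\sum_tv_tD^i_t)^2\le T\sum_tv_t^2(D^i_t)^2$, Lemma~\ref{lem-chain} applies to
$\xi^i_t=\sigma_iD^i_t$ with $w^i_t=\sqrt T\,|D^i_t|$. As
$|D|\le2\nu|\hat\mu-\mu|$, we have $\E\|w\|_2\le2\nu\alpha\sqrt{Tn}$. The
centered sum thus contributes at most $C\nu\alpha\sqrt{\vc Tn}$ in expectation.
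\end{itemize}
Divide by $n$ and sum over the folds and over $\tau,a,y$. We obtain
$\sum_\tau\epsilon_\tau\le U+U'$, where $U,U'\ge0$ and, for all $\ell\ge1$,
\[
\|U\|_{L_\ell}\le C\nu|\Yy|\,T\sqrt{\ell\vc/n},\qquad
\E U'\le C\nu|\Yy|\,T\alpha\,(\sqrt{\vc/N}+\beta).
\]
For $\ell=1+\log(1/\delta)$, Markov's inequality gives
$\pr(U>3\|U\|_{L_\ell})\le3^{-\ell}\le\delta$. Part (i) now follows from
\eqref{eq-global}, with $\kappa'=4BU'$.

\step{3}{The stated constant.}
For (ii), reduce to \eqref{eq-good} as in Appendix~\ref{apx-analysis}. Then
$\alpha\sqrt T\to0$ and $\alpha\beta\sqrt n\to0$, so (i) gives
$\Reg=O_p(T^{3/2}N^{-1/2})$. Let $L$ be the leading term of \eqref{eq-kz} at
$\delta=1$, and put $\kappa=\max\{\Reg-L,0\}$. Then \eqref{eq-kz} holds surely
for every $\delta\in(0,1)$. Since $L$ is at least a constant times
$T^{3/2}N^{-1/2}\sqrt{\log T}$, we have $\pr(\kappa=0)\to1$.
\end{proof}

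\begin{proof}[Proof of Proposition~\ref{prop-example}]
Take a single context, $\Aa=\{0,1\}$, $\Ss=\Yy=\{0,1,*\}$ and $s_0=0$. The state
$*$ is absorbing and pays nothing. Elsewhere $s'(s,y)=y$ and action $a$ pays
$(1+a)/2$. The true response is $Y=A$, so $*$ is never visited and action $1$ is
always optimal. The class consists of the two deterministic rules. The behavior
policy draws $A_0$ by a fair coin and then plays $A_t=S_t$. Each trajectory thus
repeats its first action, and $e_t=1/2$.

Let $\hat e_t=e_t$. Let $\hat\mu=\mu$, except that $\hat\mu(*\mid1)=\eta$ and
$\hat\mu(1\mid1)=1-\eta$, where $\eta=N^{-1/8}$. Since $\eta^2\asymp n^{-1/7}$,
Assumption~\ref{asn-rates} holds with $\nu=2$, $r_1=1/8$ and $r_2=7/8$.

The response to action $0$ is estimated exactly. For action $1$, the estimate
puts mass $\theta=\eta(1-2\bar A)$ on $*$ and $1-\theta$ on $1$, where
$\bar A=N^{-1}\sum_iA^i_0$. The common estimated value $v_t$ of the states $0$
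and $1$ therefore satisfies
\[
v_t=\max\{\tfrac12+v_{t+1},\ 1+(1-\theta)v_{t+1}\},\qquad v_{t+1}\ge(T-t)/2 .
\]
By the central limit theorem, $\theta\ge N^{-5/8}$ with limiting probability
greater than $0.15$. On this event, $\theta v_{t+1}>1/2$ whenever
$T-t>N^{5/8}$, and the algorithm then chooses action $0$. Hence
$\Reg\ge(T-N^{5/8})/2\sim T/2$. The leading term of \eqref{eq-kz} at
$\delta=1/10$ is only $O(T\sqrt{T\log T/N})=o(T)$.
\end{proof}

\end{document}
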